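# The Speed of Transitions toward the GUE: Bandwidth and Exponential Rate for Translation Invariant Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a perturbation drawn from the Gaussian Unitary Ensemble (GUE) can drive level correlations to their chaotic limit as the diffusion time $\tau=\lambda^2/2$ grows. The initial spectrum is any translation invariant point process whose level counts obey a Poisson-type tail bound. Correlations are compared on windows of length $O(\tau)$. Let $b$ be the largest number such that the initial correlations of all orders agree with those of the GUE at frequencies with $\sum_j|\omega_j|<2b$. Let $\kappa$ be the best exponential rate of convergence common to all orders. We prove

$$b\max(\pi,2\pi-b)\le\kappa\le b(2\pi+b).$$

In this class, the approach is therefore exponential exactly when $b>0$, and faster than every exponential only for the sine process itself. Explicit ensembles attain the upper bound for every $b>0$ and the lower bound for $0<b\le\pi$. Under the Riemann hypothesis, every limiting local spectrum of the zeta zeros has $\kappa\ge2\pi^2$.

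# 1 Introduction

A weak chaotic admixture changes the fluctuations of a spectrum long before it changes the level density. On the unfolded scale, its strength is a single parameter $\lambda$. Guhr [1] expressed the correlations along this transition, for an arbitrary initial ensemble, through averaged ratios of characteristic polynomials. He also noticed that quite different transitions proceed at about the same speed, the GUE limit being nearly reached at $\lambda\approx1$. This raises the question of how much the speed can be improved by the choice of the initial ensemble. Could a transition even be completed at finite $\lambda$?

The exactly solved cases include the orthogonal ensemble [2], the harmonic oscillator [3, 4, 5] and the Poisson ensemble [1, 6, 7]. In all of them the corrections to the GUE limit decay as powers of $\lambda$. Convergence has been proved for wide classes of initial data, both for large matrices [8] and for infinitely many levels [9, 10], and the memory of the initial data on mesoscopic scales is described in Ref. [11]. The closest result in the negative direction is Suzuki's theorem that the infinite Dyson Brownian motion has no spectral gap [12]. It concerns square integrable perturbations of equilibrium and does not decide the rate for a given translation invariant ensemble. We know of no earlier criterion for exponential convergence, and of no earlier bound on the possible rate.

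We show that the rate is governed by the band of frequencies in which the initial correlations are already those of the GUE. The free fermion picture suggests the answer. A particle-hole pair of momentum $b\le\pi$ has energy between $\pi b-b^2/2$ and $\pi b+b^2/2$, and translation invariance requires two pairs. This is not a proof, since no other translation invariant ensemble has a density with respect to the sine process. We work instead with the generating function of Ref. [1] at complex values of its $2k$ coordinates, and with complex values of the diffusion time.

Section 2 contains the definitions and the results. Section 3 provides bounds on the generating function. Exponential convergence is proved in Section 4 and the speed limit in Section 5. The extremal ensembles and the zeta zeros are treated in Section 6, and Section 7 gives a summary. Two calculations are deferred to the Appendix.

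# 2 Model and Results

The initial ensembles are defined in Section 2.1 and the transition in Section 2.2. The results are stated in Section 2.3.

## 2.1 Initial Ensembles

An *ensemble* is a translation invariant point process $\xi$ on $\mathbb R$, possibly with multiple points, whose level counts have finite moments. We write $\mathbb E$ for the average and $\|\cdot\|_p$ for the $L^p$ norm. The fluctuating part of the counting function is defined by $dh=\xi(dx)-dx$ and $h(0)=0$, and we put $\tilde\xi(f)=\int f\,dh$.

The correlation functions of $\xi$, in general measures, are denoted by $X_k^{(0)}$. The upper index $(1)$ refers to the sine process,

$$X_k^{(1)}(x)=\det\left[\frac{\sin\pi(x_i-x_j)}{\pi(x_i-x_j)}\right]_{i,j=1,\dots,k}.$$

Fourier transforms are taken with $e^{i\omega\cdot x}$. We write $|\omega|$ for the Euclidean norm and $|\omega|_1=\sum_j|\omega_j|$. The *bandwidth* of $\xi$ is

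$$b=\sup\left\{\beta\ge0:\ \widehat{X_k^{(0)}}=\widehat{X_k^{(1)}}\ \text{ on } |\omega|_1<2\beta\ \text{ for all }k\right\}.\tag{2.1}$$

The moment measures $\mathbb E\,\xi^{\otimes k}$ give the same number, because merging variables adds their frequencies and does not increase $|\omega|_1$. The sine process is determined by its correlations, so it is the only ensemble with $b=\infty$.

We call $\xi$ *admissible* if there are $C,\theta_0>0$ with

$$\mathbb E\,e^{\theta|h(L)|}\le C\,e^{C\theta^2L},\qquad L>0,\quad 0\le\theta\le\theta_0 .\tag{2.2}$$

The Poisson ensemble and the randomly shifted harmonic oscillator are admissible. We call $\xi$ *rigid* if, for every $s>0$,

$$\mathbb E\,e^{s|h(L)|}\le(2+L)^{C(s)},\qquad L>0 .\tag{2.3}$$

Rigid ensembles are admissible, by Jensen's inequality and $C\theta\log(2+L)\le C^2/4+\theta^2\log^2(2+L)$.

## 2.2 Transition Ensemble

Let $H^{(0)}$ be the diagonal matrix of the levels of $\xi$ in $(-R,R]$, and put

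$$H=H^{(0)}+\sqrt\tau\,V .\tag{2.4}$$

Here $V$ is an independent GUE matrix with density proportional to $\exp(-\operatorname{tr}V^2/2)$. In the units of Ref. [1], $\tau=\lambda^2/2$. For admissible $\xi$, the correlation measures of $H$ converge as $R\to\infty$, see Appendix A. We denote the limits by $X_k(x,\tau)$.

The perturbation mixes levels over a spreading width of order $\tau$ [7], and we compare correlations on that scale. The *rate* $\kappa$ is the supremum of all $\kappa'\ge0$ such that

$$\sup_{|x|\le M\tau}\left|X_k(x,\tau)-X_k^{(1)}(x)\right|=O(e^{-\kappa'\tau})\qquad\text{for all }k\text{ and }M \tag{2.5}$$

as $\tau\to\infty$. The implied constant may depend on $k$ and $M$. If there is no such $\kappa'$, we set $\kappa=0$.

## 2.3 Results

**Theorem 1.** *Every ensemble with $b>0$ is admissible. Every admissible ensemble satisfies*

$$b\,\max(\pi,\,2\pi-b)\ \le\ \kappa\ \le\ b\,(2\pi+b).\tag{2.6}$$

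In particular, $|\kappa-2\pi b|\le b^2$ for finite $b$. An admissible ensemble whose correlations equal those of the GUE for all large $\lambda$ was the sine process from the start.

**Theorem 2.** *For every $0<b<\infty$ there is an ensemble of bandwidth $b$ with $\kappa=b(2\pi+b)$. For every $0<b\le\pi$ there is one with $\kappa=b(2\pi-b)$.*

# 3 The Generating Function

In Section 3.1 we show that positive bandwidth forces rigidity. Ratios of characteristic polynomials are estimated in Section 3.2. The integral representation is derived in Section 3.3.

## 3.1 Bandwidth and Rigidity

Rodgers [13] obtained tail bounds and ratio bounds for zeta zeros from band-limited information. The following argument is of the same kind.

**Lemma 1.** *If $b>0$, then $\xi$ is rigid.*

*Proof.* Let $f$ be real, with $f=O(x^{-2})$ and spectrum in $[-\Omega,\Omega]$. For the sine process and $m\Omega<4\pi$, the first $m$ moments of $\tilde\xi(f)$ are those of a centered Gaussian with variance $v_f=(2\pi)^{-2}\int|\omega||\hat f|^2d\omega$ [14]. The same holds for $\xi$ if also $m\Omega<2b$. To apply (2.1) here, multiply $f$ by a band-limited Schwartz cutoff and use dominated convergence.

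Selberg's functions [15] are functions $f_\pm$ of this type with $f_-\le\mathbf 1_{(0,L]}\le f_+$ and $\int|f_\pm-\mathbf 1_{(0,L]}|=2\pi/\Omega$. Take $\Omega=4\pi/y$ with $y$ large. Then

$$\pm h(L)\le y/2\pm\tilde\xi(f_\pm).$$

From $|\hat f_\pm|\le\min(L,2/|\omega|)+2\pi/\Omega$ we get $v_{f_\pm}\le C\log(2+L)$. Choose an even $m\in[cy,2cy]$ with $c=\min(b,1)/8\pi$. Markov's inequality gives

$$\mathbb P(|h(L)|>y)\le2\left(\frac{C\log(2+L)}{y}\right)^{m/2}.$$

For $y\ge C(s)\log(2+L)$ this is at most $e^{-2sy}$, and (2.3) follows. ∎

## 3.2 Ratios of Characteristic Polynomials

Let $\xi$ be admissible and let $P_R(z)=\det(z-H^{(0)})$. Then

$$\frac{P_R'(z)}{P_R(z)}=\int_{-R}^R\frac{da}{z-a}+Y_R(z),\qquad Y_R(z)=\int_{(-R,R]}\frac{dh(a)}{z-a}.\tag{3.1}$$

The first term is bounded by $\pi+\log(1+2|z|/|\operatorname{Im}z|)$ and tends to $-i\pi\operatorname{sgn}\operatorname{Im}z$.

By (2.2) and the Borel–Cantelli lemma, $h(x)=O(|x|^{2/3})$ at infinity, almost surely. Hence $Y_R(z)$ and $P_R(w)/P_R(z)$ converge for non-real $z$. The limits $Y(z)$ and $P(w)/P(z)$ are covariant under translations of $\xi$. The ratio is entire in $w$. Its modulus is even in $\operatorname{Im}w$ and increases with $|\operatorname{Im}w|$.

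**Lemma 2.** *Let $y=|\operatorname{Im}z|\ge1$ and $R\le\infty$. There are $\theta_1,C_1>0$, independent of $z$ and $R$, with*

$$\mathbb E\exp(\theta_1y|Y_R(z)|)\le e^{C_1y}.\tag{3.2}$$

*If $\xi$ is rigid, then for every $s>0$*

$$\mathbb E\exp(sy|Y_R(z)|)\le(2+y)^{C(s)}.\tag{3.3}$$

*Proof.* Put $x=\operatorname{Re}z$. Integration by parts gives

$$y|Y_R(z)|\le\int|h(x+u)-h(x)|\,m(du).$$

The measure $m$ has density $y/(y^2+u^2)$ and atoms of mass $y/\sqrt{y^2+u^2}$ at $u=\pm R-x$. It is at most $\phi(u)=C_0(1+|u|/y)^{-1/2}$ times a probability measure, with an absolute constant $C_0$. Hölder's inequality and translation invariance yield

$$\log\mathbb E\,e^{sy|Y_R(z)|}\le\sup_u\log\mathbb E\,e^{s\phi(u)|h(|u|)|}.$$

For $s=\theta_0/C_0$, Eq. (2.2) bounds this by $C+C\sup_u\phi(u)^2|u|\le C_1y$. Under (2.3), Jensen's inequality bounds it by $C(s)\sup_u\phi(u)\log(2+|u|)\le C'(s)\log(2+y)$. ∎

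We also need the following function, which is entire in $w$:

$$Q(z,w)=\frac{1}{z-w}\left(1-\frac{P(w)}{P(z)}\right).$$

**Lemma 3.** *Let $\xi$ be rigid, $\eta\ge1$, $|z|,|w|\le M\eta$ and $|\operatorname{Im}z|\ge\eta$. With $C=C(M,p)$,*

$$\left\|\frac{P(w)}{P(z)}\right\|_p\le(2+\eta)^Ce^{\pi\max(|\operatorname{Im}w|,\eta)-\pi|\operatorname{Im}z|},\qquad\|Q(z,w)\|_p\le(2+\eta)^Ce^{\pi|\operatorname{Im}w|}.\tag{3.4}$$

*For finite $R$, both norms are at most $e^{C\eta}$, uniformly in $R$.*

*Proof.* Reflect $w$ into the half plane of $z$, and raise it to distance $\eta$ from the real axis if it is closer. This does not decrease $|P(w)|$. Now integrate (3.1) along the segment from $z$ to $w$, and use (3.3) with Jensen's inequality. This bounds the ratio. The bound on $Q$ follows directly for $|z-w|\ge1$, and by the maximum principle in $w$ otherwise. ∎

## 3.3 Integral Representation

Let $H^{(0)}$ have eigenvalues $a_1,\dots,a_N$. We may take them distinct, the general case following by continuity. Let $\Delta$ be the Vandermonde determinant and $g_\tau$ the centered Gaussian density of variance $\tau$. The GUE average of a symmetric function $F$ of the eigenvalues of $H$ is [16, 17]

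$$\Delta(a)^{-1}\,e^{\tau\nabla^2/2}(\Delta F)(a).\tag{3.5}$$

Let $\langle\cdot\rangle$ denote the average over standard normal variables $\nu$. We use two kinds of test functions $f$. Both satisfy

$$e^{\tau\partial^2/2}(f\phi)(z)=f^\tau(z)\left\langle(e^{\tau\partial^2/2}\phi)(w)\right\rangle .\tag{3.6}$$

The first kind is

$$f=\delta_x,\qquad f^\tau(z)=g_\tau(z-x),\qquad w=x+i\sqrt\tau\,\nu .\tag{3.7}$$

The second kind is $f(x)=\exp(i\omega x-x^2/2S)$, for which

$$f^\tau(z)=\sqrt{\frac S{S+\tau}}\exp\frac{-z^2/2+i\omega Sz-\omega^2S\tau/2}{S+\tau},\qquad w=\frac{S(z+i\omega\tau)}{S+\tau}+\frac{i\tau\nu}{\sqrt{S+\tau}}.\tag{3.8}$$

One checks (3.6) on plane waves $\phi$. Differentiation and superposition in the wave number extend it to polynomials and to polynomials times Gaussians.

Since $\Delta$ is harmonic, $e^{\tau\nabla^2/2}\Delta=\Delta$. Let $\Phi_l$ be the Lagrange polynomials of the nodes $a_l$. By Cramer's rule, replacing $a_{l_1},\dots,a_{l_k}$ by $w_1,\dots,w_k$ multiplies $\Delta$ by $\det[\Phi_{l_i}(w_j)]$. Moreover, $Q(z,w)=\sum_l\Phi_l(w)/(z-a_l)$. The residue theorem therefore gives, for finite $R$,

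$$\int f_1\otimes\cdots\otimes f_k\,X_k=\mathbb E\left\langle\oint\prod_{j=1}^k\frac{dz_j}{2\pi i}f_j^\tau(z_j)\ \det[Q(z_i,w_j)]\right\rangle .\tag{3.9}$$

Each $z_j$ encircles the real axis, and $w_j$ is formed from $f_j$, $z_j$ and $\nu_j$. With the choice (3.7), this is a form of Eq. (3.35) of Ref. [1]. It can also be written with the kernel of Refs. [16, 17],

$$X_k(x,\tau)=\mathbb E\det[K(x_i,x_j)],\qquad K(x,x')=\int dv\,g_\tau(v)\oint\frac{dz}{2\pi i}\,g_\tau(z-x)\,Q(z,x'+iv).\tag{3.10}$$

For rigid $\xi$, both formulae remain valid at $R=\infty$ on suitable contours. We require that the distance from the real axis be at least one and grow linearly, with a small slope, in $|\operatorname{Re}z|$ and $|\nu|$. The deformation is made at finite $R$, where the integrand is a Gaussian times a rational function. Lemma 3 then bounds the moments of $Q$ by the exponential of a linear function, uniformly in $R$, and dominated convergence applies.

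# 4 Exponential Approach to the GUE

We prove the left inequality in (2.6). The transition leaves the sine process unchanged, as will also follow from Eq. (6.2). We may thus assume $0<b<\infty$, and we put $\kappa_0=b\max(\pi,2\pi-b)$.

In Section 4.1 the generating functions are compared far from the real axis. Section 4.2 extends the comparison by convexity, and Section 4.3 applies it to the correlations.

## 4.1 Far from the Real Axis

For $z,w\in\mathbb C^m$ with non-real $z_j$, define

$$D(z,w)=\mathbb E\prod_{j=1}^m\frac{P(w_j)}{P(z_j)}-\mathbb E^{(1)}\prod_{j=1}^m\frac{P(w_j)}{P(z_j)} .$$

**Lemma 4.** *Suppose that $z_j$ and $w_j$ lie in the same half plane for each $j$. Suppose also that all these points have modulus at most $M\eta$ and distance at least $\eta$ from the real axis. Then, uniformly as $\eta\to\infty$,*

$$\log|D(z,w)|\le\pi\sum_j\left(|\operatorname{Im}w_j|-|\operatorname{Im}z_j|\right)-2b\eta+o(\eta).$$

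*Proof.* Put $\sigma_j=\operatorname{sgn}\operatorname{Im}z_j$ and fix a small $\delta>0$. In the half plane $\operatorname{Im}t\ge-(1-\delta)\eta$, consider

$$\Lambda(t)=\sum_j\int_{z_j}^{w_j}Y(\zeta+\sigma_jt)\,d\zeta,\qquad J(t)=\mathbb E\,e^{\Lambda(t)}-\mathbb E^{(1)}e^{\Lambda(t)}.$$

By (3.1), $D=J(0)\exp\left(-i\pi\sum_j\sigma_j(w_j-z_j)\right)$.

All arguments of $Y$ have distance $y\ge\delta\eta$ from the real axis, and $y^{-1}\log(2+y)$ is decreasing. Hence (3.3) and Jensen's inequality give $\mathbb E\,e^{2|\Lambda(t)|}\le\eta^C$, uniformly in $t$, for both ensembles. Thus $J$ is analytic and bounded by $\eta^C$, and its expansion in moments of $\Lambda$ converges uniformly.

On the boundary line $t=s-i(1-\delta)\eta$ we have

$$\Lambda=\tilde\xi\big(f_+(\cdot-s)\big)+\tilde\xi\big(f_-(\cdot+s)\big).$$

Here $f_\pm$ are superpositions of functions $1/(\zeta-a)$ with $\pm\operatorname{Im}\zeta>0$. Their spectra lie in opposite half lines, in such a way that every wave $e^{i\omega a}$ acquires the factor $e^{i|\omega|s}$.

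Suppose first that $f_\pm$ were Schwartz functions. Integrate the $n$-th moment of $\Lambda$ against a Schwartz function of $s$ with spectrum in $(-2b,2b)$. Only frequencies with $|\omega|_1<2b$ survive, so the two ensembles give the same result.

In general, replace $f_\pm(a)$ by $f_\pm(a)\chi_\pm(a/L)$, where $\chi_\pm$ is a Schwartz function with $\chi_\pm(0)=1$ and spectrum in the same half line as $f_\pm$. As $L\to\infty$, the derivatives converge pointwise and are uniformly $O(1/(1+a^2))$. Since $\tilde\xi(f)=-\int f'h$ and $\|h(a)\|_p\le C\log(2+|a|)$, the statistics converge in every $L^p$, uniformly in $s$.

The boundary function of $J$ therefore has no spectrum in $(-2b,2b)$. By analyticity its spectrum lies in $[0,\infty)$, hence in $[2b,\infty)$. So $e^{-2ibt}J(t)$ is bounded in the half plane, and the maximum principle gives $|J(0)|\le\eta^Ce^{-2b(1-\delta)\eta}$. ∎

## 4.2 Convexity

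The contours in (3.10) do not satisfy the conditions of Lemma 4, because the $w_j$ cross the real axis. We overcome this with the symmetry of $D$ in the $w_j$ and its invariance under a common translation of all $2m$ variables.

Fix $\sigma\in\{\pm1\}^m$. On the tube $\sigma_j\operatorname{Im}z_j>0$, define for $\zeta=(z,w)$

$$U(\zeta)=\limsup_{\tau\to\infty,\ \zeta'\to\zeta}\frac1\tau\log|D(\tau\zeta')| .$$

Let $\bar U$ be the upper semicontinuous regularization of $\sup_{x\in\mathbb R^{2m}}U(\zeta+x)$. Lemma 3 supplies local upper bounds, so both functions are plurisubharmonic or identically $-\infty$. A plurisubharmonic function that is independent of $\operatorname{Re}\zeta$ is convex [18]. Unless it is identically $-\infty$, $\bar U$ is therefore a finite, convex, positively homogeneous function of $(y,v)=(\operatorname{Im}z,\operatorname{Im}w)$. It has three properties.

1. By Lemma 3 with $\eta=\delta\tau$ and $\delta\to0$, we have $\bar U(y,v)\le\pi|v|_1-\pi|y|_1$.
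2. It is constant in the direction $(1,\dots,1)$, because the translation invariance of $D$ extends analytically to complex translations.
3. By Lemma 4, $\bar U(\sigma,\sigma')\le-2b$ for every rearrangement $\sigma'$ of $\sigma$.

At any given point, $\bar U$ has a supporting linear function $p\cdot v-q\cdot y$. The three properties imply, in turn,

$$|p_j|\le\pi\le\sigma_jq_j,\qquad\sum_jp_j=\sum_jq_j,\qquad\sigma\cdot q-\sigma'\cdot p\ge2b .\tag{4.1}$$

We claim that

$$\mathcal E:=\sum_j\left(\frac{\pi^2-p_j^2}{2}+\pi(\sigma_jq_j-\pi)\right)\ge\kappa_0 .\tag{4.2}$$

Both (4.1) and $\mathcal E$ are symmetric in the $p_j$, so we may assign the largest $p_j$ to the indices with $\sigma_j=1$. Put $t_j=\sigma_j(q_j-p_j)\ge0$. By (4.1), the $t_j$ with $\sigma_j=1$ and those with $\sigma_j=-1$ have the same sum $\beta$, and $\beta\ge b$. In particular, both signs occur.

The $j$-th term of $\mathcal E$ is at least $t_j(\pi+\sigma_jp_j)/2$. Let $p_+$ be the smallest $p_j$ with $\sigma_j=1$, and $p_-$ the largest with $\sigma_j=-1$. Then

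$$\mathcal E\ge\beta\left(\pi+\frac{p_+-p_-}{2}\right).$$

We have $p_+\ge p_-$, and also $p_+\ge\pi-\beta$ and $p_-\le\beta-\pi$. Hence $\mathcal E\ge\beta\max(\pi,2\pi-\beta)$. This increases with $\beta$, which proves (4.2).

Now take the supporting function at $(\pi\sigma,v)$ and use $p\cdot v\le(|p|^2+|v|^2)/2$. We find

$$\bar U(\pi\sigma,v)\le\frac{|v|^2-m\pi^2}{2}-\kappa_0 .$$

By the definition of $U$ and compactness,

$$\log|D(z,w)|\le\frac{|\operatorname{Im}w|^2-m\pi^2\tau^2}{2\tau}-\kappa_0\tau+o(\tau),\tag{4.3}$$

uniformly for $|\operatorname{Im}z_j|=\pi\tau$ and $(z,w)/\tau$ in a bounded set.

## 4.3 Correlation Functions

Let $|x|,|x'|\le M\tau$ and $\varepsilon\le\min(1/32,1/M)$. In (3.10), put $w=x'+iv$ and choose the contour

$$|\operatorname{Im}z|=\max(\pi\tau,\varepsilon\varrho),\qquad\varrho=\max(|\operatorname{Re}z|,|v|).$$

We split $K=K^0+K^1+K^2$. The part $K^0$ comes from the term $1/(z-w)$ of $Q$ and equals

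$$K^0(x,x')=\int_{-\pi\tau}^{\pi\tau}g_\tau(v)\,g_\tau(x'+iv-x)\,dv .$$

It is deterministic, and $|K^0|\le1$. The parts $K^1$ and $K^2$ come from the other term of $Q$, restricted to $\varrho\le\pi\tau/\varepsilon$ and $\varrho>\pi\tau/\varepsilon$, respectively. The singularity at $z=w$ is integrable in the two real variables $\operatorname{Re}z$ and $v$.

Lemma 3 gives $\|K^1\|_p\le\tau^Ce^{\pi^2\tau/2}$. In $K^2$ we have $|z-w|\ge\varrho/2$, the Gaussians are at most $e^{-\varrho^2/16\tau}$, and the ratio has norm at most

$$\varrho^Ce^{\pi\varrho}\le\varrho^Ce^{\varrho^2/32\tau}.$$

Hence $\|K^2\|_p\le e^{-\tau/4\varepsilon^2}$ for large $\tau$.

Expand the determinant in (3.10) for $\xi$ and for the sine process, and subtract. If $\varepsilon$ is small enough, all terms containing $K^2$ are $O(e^{-\kappa_0\tau})$. Every other term is a bounded deterministic factor times

$$\left(\mathbb E-\mathbb E^{(1)}\right)\prod_{j=1}^mK^1(x_j,x_j'),\qquad m\le k,$$

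with arguments of modulus at most $M\tau$. This is an integral of $D(z,w)\prod_j(z_j-w_j)^{-1}$ against Gaussians of modulus at most $\exp\left((m\pi^2\tau^2-|v|^2)/2\tau\right)$. By (4.3) it is at most $e^{-\kappa_0\tau+o(\tau)}$. Thus $\kappa\ge\kappa_0$. ∎

# 5 The Speed Limit

We turn to the right inequality in (2.6). In Section 5.1 the correlations are continued to complex diffusion times. Section 5.2 shows that fast decay at positive times forces a small initial value. The two facts are combined in Section 5.3.

## 5.1 Complex Diffusion Time

For $\omega\in\mathbb R^k$ and large parameters $A$ and $T$, put $S=AT$ and $f_j(x)=\exp(i\omega_jx-x^2/2S)$. Define

$$\mathcal M(\tau)=\lim_{R\to\infty}\mathbb E\prod_{j=1}^k\operatorname{tr}f_j(H),\qquad\mathcal F(\tau)=\int f_1\otimes\cdots\otimes f_k\,X_k(\cdot,\tau).$$

At $\tau=0$ these are the corresponding quantities of the initial ensemble.

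**Lemma 5.** *Let $A\ge A_0(k)$ be fixed and let $T\to\infty$.*

*(a) If $\xi$ is admissible, $\mathcal M$ extends analytically to $|\tau|\le T$. Uniformly for $|\omega|_1\le1$,*

$$\log|\mathcal M(\tau)|\le C_*|\omega|_1T+C_kT/A+O(\log T),$$

*where $C_*$ does not depend on $k$.*

*(b) If $\xi$ is rigid, $\mathcal F$ extends analytically to $|\tau|\le T$. Uniformly for bounded $\omega$,*

$$\log|\mathcal F(\tau)|\le\left(\frac{|\omega|^2}{2}+\pi|\omega|_1\right)|\operatorname{Re}\tau|+CT/A+O(\log T).$$

*Only the terms $O(\log T)$ have constants depending on $A$.*

*Proof.* For $|\tau|\le T$, $A\ge10$ and $z=u+iy$, Eq. (3.8) gives

$$\log|f_j^\tau(z)|\le1-\frac{u^2}{4S}+\frac{y^2}{S}+|\omega_j|\left(|y|+\frac{2|z|}A\right)+\omega_j^2\left(\frac{|\operatorname{Re}\tau|}2+\frac TA\right),\tag{5.1}$$

$$|w_j-z-i\omega_j\tau|\le\frac2A\left(|z|+|\omega_j|T+\sqrt S\,|\nu_j|\right).\tag{5.2}$$

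Part (a) is derived from these bounds in Appendix A. For (b), we use (3.9) on the cycles

$$z=u+iy\sigma,\qquad u\in\mathbb R^k,\quad\sigma\in\{\pm1\}^k,\qquad y=\frac{T+|u|+\sqrt S\,|\nu|}{A}.$$

They do not depend on $\tau$, and their Jacobians are bounded. By (5.2), we have $|z_j|,|w_j|\le CAy$ and $|\operatorname{Im}w_j|\le|\omega_j||\operatorname{Re}\tau|+Cy$. Apply Lemma 3 with $\eta=y$. The averaged integrand, including the density of $\nu$, is at most

$$(2+y)^{C(A)}\exp\left[\left(\frac{|\omega|^2}2+\pi|\omega|_1\right)|\operatorname{Re}\tau|+Cy+\frac{ky^2}S-\frac{|u|^2}{4S}-\frac{|\nu|^2}2\right].$$

Since $S/A^2=T/A$, completing squares shows for large $A$ that

$$Cy+\frac{ky^2}{S}\le\frac{C'T}{A}+\frac{|u|^2}{8S}+\frac{|\nu|^2}{4}.$$

The integral thus converges uniformly, is analytic in $\tau$, and obeys the stated bound. ∎

## 5.2 Decay and Initial Value

The next statement is a finite version of Carlson's theorem on functions of exponential type.

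**Lemma 6.** *For $0\le\mu<\kappa'$ there is $\delta=\delta(\mu,\kappa')>0$ with the following property. Let $F$ be analytic in $|\tau|\le T$ with $\log|F(\tau)|\le\mu|\operatorname{Re}\tau|+\delta T$. If $\log|F(\tau)|\le-\kappa'\tau+\delta T$ on $[0,T]$, then $\log|F(0)|\le-\delta T$.*

*Proof.* The function $\psi(\zeta)=T^{-1}\log|F(T\zeta)|-\delta$ is subharmonic. On each of the two right quarters of the unit disc, $\psi+\kappa'\operatorname{Re}\zeta$ is at most $0$ on the straight sides and at most $\mu+\kappa'$ on the arc. The arc has harmonic measure $O(|\zeta|^2)$. Therefore

$$\psi\le-\kappa'\operatorname{Re}\zeta+C(\mu+\kappa')|\zeta|^2$$

in the right half disc. In the left half disc, $\psi\le\mu|\operatorname{Re}\zeta|$. Averaging over $|\zeta|=r$ gives

$$\psi(0)\le-\frac{(\kappa'-\mu)r}\pi+C(\mu+\kappa')r^2 .$$

Fix $r$ so small that the right side is negative, and call that value $-2\delta$. ∎

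## 5.3 From the Rate to the Bandwidth

We may assume $\kappa>0$. Fix $0<\kappa'<\kappa$. Let $\tilde{\mathcal M}$ and $\tilde{\mathcal F}$ be the differences between $\mathcal M$, $\mathcal F$ and their values for the sine process. The latter are constants of size $O(T^{k/2})$.

For fixed $A$ and $\delta'>0$, we first show that

$$|\tilde{\mathcal M}(\tau)|+|\tilde{\mathcal F}(\tau)|\le T^Ce^{-\kappa'\tau},\qquad\delta'T\le\tau\le T,\tag{5.3}$$

for large $T$. The region $|x|\le M\tau$ contributes at most this amount, by (2.5) for the orders up to $k$. Outside it, the test function is at most $e^{-M^2\tau^2/4S}e^{-|x|^2/4S}$. By Lemma 5(a), with $\omega=0$ and $2A$ in place of $A$, the second factor has integral at most $e^{CT}$. A large $M$ gives (5.3).

*First step.* Take $\delta=\delta(0,\kappa')$ and $|\omega|_1\le\min(1,\delta/8C_*)$. Choose $A$ large, depending on $k$. Lemma 5(a) then gives $\log|\tilde{\mathcal M}|\le\delta T/2$ on the disc, for large $T$. This bound verifies the last hypothesis of Lemma 6 for $\tau\le\delta T/2\kappa'$, and (5.3) verifies it for the remaining $\tau$. Hence $\tilde{\mathcal M}(0)\to0$ as $T\to\infty$, uniformly in these $\omega$.

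As a distribution in $\omega$, $\tilde{\mathcal M}(0)$ converges to the Fourier transform of $\mathbb E\,\xi^{\otimes k}-\mathbb E^{(1)}\xi^{\otimes k}$. This transform therefore vanishes in an $\ell^1$ ball whose radius is independent of $k$. So $b>0$, and $\xi$ is rigid by Lemma 1.

*Second step.* Now Lemma 5(b) is available. Let $\mu<\kappa'$ and $|\omega|^2/2+\pi|\omega|_1\le\mu$. Repeat the first step for $\tilde{\mathcal F}$, with $\delta=\delta(\mu,\kappa')$ and with the disc bound $\mu|\operatorname{Re}\tau|+\delta T/2$. Letting $\mu$ and $\kappa'$ increase to $\kappa$, we find that the Fourier transform of $X_k^{(0)}-X_k^{(1)}$ vanishes on the open set

$$\frac{|\omega|^2}2+\pi|\omega|_1<\kappa .$$

By translation invariance, the transform is supported on $\sum_j\omega_j=0$, where $|\omega|^2\le|\omega|_1^2/2$. It thus vanishes for $|\omega|_1<2\beta$ whenever $\beta^2+2\pi\beta\le\kappa$. This says that $\kappa\le b(2\pi+b)$ and completes the proof of Theorem 1. ∎

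# 6 Ensembles with Exponential Transitions

In Section 6.1 we solve the transition for a family of ensembles. Their bandwidths and rates are computed in Section 6.2. The zeta zeros are considered in Section 6.3.

## 6.1 Levels in a Periodic Potential

For $0\le c<1$ and $d>0$, consider the unitary log-gas of unit density with the weight

$$W(x)=\frac{1-c^2}{|1-ce^{idx}|^2}.$$

For $n\neq0$, let $I_n$ be the set of $p\in(-\pi,\pi)$ with $|p+d\operatorname{sgn}n|>\pi$, and let $I_0=(-\pi,\pi)$. Define

$$K_\tau(x,x')=\sum_{n\in\mathbb Z}c^{|n|}\int_{I_n}\frac{dp}{2\pi}\,e^{iqx-ipx'}\,e^{-\tau(q^2-p^2)/2},\qquad q=p+nd .\tag{6.1}$$

Let $\xi_{c,d}$ be the determinantal process with kernel $K_0$, translated by a uniformly distributed amount in $[0,2\pi/d)$. Appendix B shows that it exists, that it is rigid, and that

$$X_k(x,\tau)=\frac d{2\pi}\int_0^{2\pi/d}\det[K_\tau(x_i+s,x_j+s)]\,ds .\tag{6.2}$$

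The derivation uses only Section 3. For $c=0$ it shows that the sine process is unchanged by the transition.

## 6.2 Bandwidth and Rate

Let $0<c<1$, and suppose that $d\le\pi$ or $d>2\pi$. Put $\beta=d$ in the first case and $\beta=d-2\pi$ in the second, and let $E=d\,|d-2\pi|$. We prove that $b=\beta$ and $\kappa=E$, which gives Theorem 2.

For $n\ne0$ and $p\in I_n$ one has

$$q^2-p^2\ge E,\qquad|q|-|p|\ge\beta .\tag{6.3}$$

Expand the determinant in (6.2). The average over $s$ keeps the terms with $\sum_jn_j=0$. Those with all $n_j=0$ add up to $X_k^{(1)}$, and every other term has at least two nonzero $n_j$. Hence

$$|X_k(x,\tau)-X_k^{(1)}(x)|\le C_ke^{-E\tau}$$

on all of $\mathbb R^k$, so $\kappa\ge E$.

The frequencies of such a term are $\omega_j=q_j-p_{j'}$ for a permutation $j\mapsto j'$. Therefore $|\omega|_1\ge\sum_j(|q_j|-|p_j|)\ge2\beta$, so $b\ge\beta$.

The reverse inequalities follow from the two level function. With $r=x_1-x_2$,

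$$X_2-X_2^{(1)}=2\operatorname{Re}\sum_{n\ge1}c^{2n}e^{indr}\left(\alpha_n(0)^2-\alpha_n(r)^2\right),\qquad\alpha_n(r)=\int_{I_n}\frac{dp}{2\pi}e^{ipr-\tau nd(p+nd/2)} .\tag{6.4}$$

At $\tau=0$, its spectrum consists of positive atoms at the frequencies $\pm nd$ and a nonpositive density. For $d>2\pi$, that density is strictly negative just above $d-2\pi$. Thus $b=\beta$ in both cases.

For $d>2\pi$, Theorem 1 now gives $\kappa\le\beta(2\pi+\beta)=E$. For $d\le\pi$, we have, uniformly in $r$,

$$|\alpha_1(r)|=\frac{e^{-E\tau/2}\,(1+o(1))}{2\pi|\tau d-ir|},$$

and the terms with $n\ge2$ are exponentially smaller. Choose $r\in(2\pi/d)\mathbb Z$ with $r=\tau d+O(1)$. Then (6.4) exceeds a positive multiple of $\tau^{-2}e^{-E\tau}$, so $\kappa\le E$. ∎

## 6.3 Zeros of the Riemann Zeta Function

Unfold the ordinates of the zeros by $\tilde\gamma=\gamma\log|\gamma|/2\pi$. Let $\xi_T$ consist of the points $\tilde\gamma-t$, with $t$ uniform in $[T,2T]$. These processes are tight, and their limit points as $T\to\infty$ are translation invariant.

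Assume the Riemann hypothesis. By the theorem of Montgomery, Hejhal, and Rudnick and Sarnak [19], in the form of Theorem 2.4 of Ref. [20], the correlations of $\xi_T$ converge to $X_k^{(1)}$ on Schwartz functions with spectrum in $|\omega|_1<4\pi$.

This passes to every limit point. Indeed, a Schwartz function on $\mathbb R^k$ is $o(g^{\otimes k})$ at infinity for some positive Schwartz function $g$ of arbitrarily narrow spectrum. The same theorem bounds the $2k$-th moment of $\xi_T(g)$, which controls the tails and gives uniform integrability. Every limit point therefore has $b\ge2\pi$, and Theorem 1 yields the following.

**Corollary.** *Under the Riemann hypothesis, every limit point of $\xi_T$ has $\kappa\ge2\pi^2$. That is, for all $k$, $M$ and $\varepsilon>0$,*

$$\sup_{|x|\le M\lambda^2}\left|X_k(x,\lambda^2/2)-X_k^{(1)}(x)\right|=O\left(e^{-(\pi^2-\varepsilon)\lambda^2}\right).$$

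*Under the same hypothesis, $\xi_T$ converges to the sine process if and only if every limit point has $\kappa=\infty$.*

Lagarias and Rodgers [20], and independently Tao, showed that these band-limited correlations do not determine the sine process. Correspondingly, $\xi_{c,4\pi}$ has $b=2\pi$ and $\kappa=8\pi^2$. No rate above $8\pi^2$ can thus follow from that information alone.

# 7 Summary and Discussion

The asymptotic speed of a transition toward the GUE depends strongly on the initial ensemble. For admissible translation invariant ensembles, with correlations compared on the scale of the spreading width, it is controlled by the bandwidth. If $b=0$, no exponential rate holds for all orders. If $b>0$, the rate lies within $b^2$ of $2\pi b$. Every finite positive rate occurs, and only the sine process has an infinite one.

The coordinates of Ref. [1] were essential for the sharp constants. A high frequency in a correlation function can belong to a slowly decaying excitation. The symmetry of the generating function in its numerator variables accounts for this, through the rearrangements in Eq. (4.1).

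We do not know whether the lower bound $\pi b$ is attained for $b>\pi$, or whether the tail bound (2.2) can be dropped when $b=0$. The orthogonal and symplectic transitions have not been treated, since Eq. (3.5) is special to the unitary case.

# Appendix

Appendix A proves Lemma 5(a) and the existence of the limit $R\to\infty$. Appendix B derives Eq. (6.2).

## A Nested Contours

Without rigidity, we can control $P(w)/P(z)$ only when $|w-z|$ is small compared with $|\operatorname{Im}z|$. We therefore use nested contours, as in the method of difference operators of Ref. [21].

By (3.5) and (3.6), the GUE average of $\prod_j\operatorname{tr}f_j(H)$ is $\langle\mathcal D_1\cdots\mathcal D_k1\rangle$, where

$$(\mathcal D_jF)(a)=\sum_lf_j^\tau(a_l)\,\Phi_l(w_j(a_l))\,F(a_1,\dots,w_j(a_l),\dots,a_N).$$

For a product $F=\prod_lm(a_l)$, the residue theorem gives

$$\mathcal D_jF=F\oint\frac{dz}{2\pi i}\,\frac{f_j^\tau(z)}{w_j(z)-z}\left(\frac{P(w_j(z))\,m(w_j(z))}{P(z)\,m(z)}-1\right).\tag{A.1}$$

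The contour must enclose the $a_l$, and no point at which $z$ or $w_j(z)$ is a zero or pole of $m$.

Fix $\nu$, and put

$$r_j=1+2|\omega_j|T+\frac{2\sqrt S\,|\nu_j|}A,\qquad r=\sum_jr_j,\qquad\rho_j(z)=r_j+\frac{2|z|}A .$$

By (5.2), $|w_j(z)-z|\le\rho_j(z)$ for $|\tau|\le T$. Let $B=\max(16,12/\theta_1)$ and $A\ge20kB$. Let $\Gamma_j$ be the curve

$$|\operatorname{Im}z|-\frac{B(k+j)}A|z|=B\Big(r+r_j+2\sum_{i<j}r_i\Big).\tag{A.2}$$

Suppose that $i<j$, that $z_i$ lies on or inside $\Gamma_i$, and that $z_j\in\Gamma_j$. The left side of (A.2) is 2-Lipschitz. Comparing its values at $z_i$ and $z_j$, once with index $i$ and once with index $j$, gives

$$2|z_i-z_j|\ge B\left(r_i+r_j+\max(|z_i|,|z_j|)/A\right).$$

Abbreviate $\rho_j=\rho_j(z_j)$. We obtain the first of the inequalities

$$|z_i-z_j|\ge2(\rho_i+\rho_j),\qquad\sum_j\frac{\rho_j}{|\operatorname{Im}z_j|}\le\frac3B .\tag{A.3}$$

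The second holds for $z_j\in\Gamma_j$, since then $|\operatorname{Im}z_j|\ge B(r+k|z_j|/A)$.

The first inequality allows us to iterate (A.1) from $j=k$ down to $j=1$. The result is

$$\mathcal D_1\cdots\mathcal D_k1=\oint_{\Gamma_1}\!\cdots\oint_{\Gamma_k}\prod_j\frac{dz_j}{2\pi i}f_j^\tau(z_j)\ \Psi(z,w),$$

$$\Psi=\prod_j\frac1{w_j-z_j}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\prod_{j\in I}\frac{P(w_j)}{P(z_j)}\prod_{\substack{i,j\in I\\ i<j}}\frac{(z_j-z_i)(w_j-w_i)}{(z_j-w_i)(w_j-z_i)} .$$

Regard the $w_j$ as independent variables. The sum vanishes at $w_j=z_j$, so $\Psi$ is holomorphic in the polydisc $|w_j-z_j|\le\rho_j$. It suffices to bound it where $|w_j-z_j|=\rho_j\ge1$ for all $j$. There, each factor of the last product has modulus at most 6.

For the ratios, integrate (3.1) along the segments from $z_j$ to $w_j$. To their squared product, apply Hölder's inequality and (3.2), with weight $2\rho_j/(\theta_1|\operatorname{Im}\zeta|)$ at a point $\zeta$ of the $j$-th segment. By (A.3), the total weight is at most $12/(B\theta_1)\le1$. For $R=\infty$ this gives

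$$\|\Psi\|_2\le C_k\exp\Big((\pi+C_1/\theta_1)\sum_j\rho_j\Big).\tag{A.4}$$

The constant in the exponent is independent of $k$. For finite $R$, the same bound holds with $\pi$ replaced by a constant depending on $A$.

On $\Gamma_j$ we have $|\operatorname{Im}z_j|\le4Br+C_k|u_j|/A$, where $u_j=\operatorname{Re}z_j$. Also $r\le k+2|\omega|_1T+2\sqrt S|\nu|_1/A$. Insert these bounds into (5.1) and (A.4), and complete squares as in Section 5.1. For $R=\infty$, $|\omega|_1\le1$ and $A\ge A_0(k)$, the averaged integrand, including the density of $\nu$, is at most

$$\exp\left(C_*|\omega|_1T+C_k\left(1+\frac TA\right)-\frac{|u|^2}{8S}-\frac{|\nu|^2}4\right).$$

Here $C_*$ depends only on $\theta_1$ and $C_1$.

For any real $\omega$, the same estimates give an integrable majorant independent of $R$. The limit $R\to\infty$ may therefore be taken under the integral. The contours do not depend on $\tau$, so Lemma 5(a) follows.

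Finally, multiply the moment measures of $H$ by $e^{-|x|^2/2S}$. We have shown that their Fourier transforms converge. The measures are tight, by the majorant for $\omega=0$ with $2A$ in place of $A$. They thus converge weakly, and $X_k(\cdot,\tau)$ exists.

## B Generating Function for the Periodic Potential

Let $N$ be odd, and replace $d$ by the nearest multiple of $2\pi/N$. Let $p$ run through the $N$ points of $(2\pi/N)\mathbb Z\cap(-\pi,\pi)$, and put

$$\phi_p(x)=\sum_{n:\ p\in I_n}c^{|n|}e^{i(p+nd)x}.$$

Then $N^{-1}\int_0^N\phi_p(x)e^{-ip'x}dx=\delta_{pp'}$.

Summing the geometric series shows that $\phi_p/W$ is a multiple of $e^{ipx}\prod(1-ce^{\pm idx})$, where the product runs over the signs with $|p\pm d|<\pi$. So $\phi_p/W$ lies in the span of the $e^{ip'x}$. It follows that

$$\frac{1}{N!\,N^N}\det[\phi_p(x_l)]\,\det[e^{-ipx_l}]\tag{B.1}$$

is the probability density of the unitary log-gas with weight $W$ on a circle of length $N$.

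Its correlation kernel is $K^N(x,w)=N^{-1}\sum_p\phi_p(x)e^{-ipw}$, which converges locally uniformly to $K_0$. The periodically extended processes therefore converge to the determinantal process with kernel $K_0$. Summation over $p$ gives

$$|K^N(x,w)|\le\frac{Ce^{\pi|\operatorname{Im}w|}}{1+|x-\operatorname{Re}w|},\qquad|x-\operatorname{Re}w|\le N/2 .\tag{B.2}$$

The kernel is conjugate to an orthogonal projection. Hence the number of levels in an arc of length $L$ is a sum of independent Bernoulli variables [22]. Its mean is $L+O(1)$, and its variance is $O(\log(2+L))$ by (B.2). After the random translation, (2.3) thus holds uniformly in $N$, and also in the limit.

The average of ratios has the determinantal form known from Ref. [23]. We derive the version needed here. Put

$$P(z)=\prod_l\sin\frac{\pi(z-x_l)}N,\qquad s(u)=\frac N\pi\sin\frac{\pi u}N,\qquad t(u)=\frac\pi N\cot\frac{\pi u}N .$$

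As a function of $w$, the expression

$$t(z-w)-\frac{P(w)}{P(z)\,s(z-w)}$$

lies in the span of the $e^{-ipw}$. It equals $t(z-x_l)$ at $w=x_l$, so it is the interpolant of $t(z-\cdot)$ at these nodes.

Evaluate the $N+k$ functions $e^{-ip\,\cdot}$ and $t(z_i-\cdot)$ at the $N+k$ points $x_l$ and $w_j$. By the Schur complement formula, the resulting determinant is

$$\det[e^{-ipx_l}]\,\det\left[\frac{P(w_j)}{P(z_i)\,s(z_i-w_j)}\right].$$

Multiply it by $\det[\phi_p(x_l)]/(N!N^N)$ and integrate column by column. Biorthogonality and a second Schur complement give

$$\mathbb E\det\left[\frac{P(w_j)}{P(z_i)\,s(z_i-w_j)}\right]=\det\left[t(z_i-w_j)-\int_{-N/2}^{N/2}t(z_i-x)K^N(x,w_j)\,dx\right].\tag{B.3}$$

Average over the translation and let $N\to\infty$, with $|\operatorname{Im}z_i|\ge1$. The right side converges by (B.2). On the left, uniform rigidity shows that the factors from levels outside $(-R,R]$ tend to one in probability as $R\to\infty$, uniformly in $N$. Lemma 3 gives uniform integrability, so the left side converges as well.

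The limiting identity holds for determinants of every size. Expanding in minors, we conclude that $\mathbb E\det[Q(z_i,w_j)]$ is the average over the translation of

$$\det\left[\int\frac{K_0(x,w_j)}{z_i-x}\,dx\right].$$

Insert this into (3.9) with the test functions (3.7). The entries are $O(e^{\pi|\operatorname{Im}w_j|})$, so the contours can be straightened. The $z_i$ integrations then convolve $K_0$ with $g_\tau$ in its first argument, which multiplies $e^{iqx}$ by $e^{-\tau q^2/2}$. The averages over $\nu_j$ multiply $e^{-ipx'}$ by $e^{\tau p^2/2}$. This yields (6.1) and (6.2).
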